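\documentclass[10pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The optimal rate for estimating the diagonal mass\\ of the Markov product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y'$ be a conditionally independent copy of a response $Y$ given a $d$-dimensional predictor $\XX$. The diagonal mass $\phi_{(Y,\XX)}(0)=\PP(Y=Y')$ separates exact functional components from noisy dependence, which Chatterjee's $\xi$ does not do. We determine its minimax estimation rate, up to constant factors, in every dimension and for every smoothness. The functional component, its weight and the density of $\XX$ are unknown and $\alpha$-H\"older, and the rest of the conditional law has an arbitrary bounded density. The rate is $n^{-\nu}$ with
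\[
\nu=\min\Bigl\{\frac12,\ \frac{\alpha(\alpha+2d)}{d(2\alpha+d)},\ \frac{\alpha+1}{d+1}\Bigr\}.
\]
Thus root-$n$ estimation is possible if and only if $\alpha\ge\max\{(\sqrt3-1)d/2,\,(d-1)/2\}$. Above this threshold our estimator is asymptotically normal, with the variance that would apply if one were told which observations satisfy the functional relation.
\end{abstract}

\section{Introduction}

Chatterjee's rank correlation $\xi(Y,\XX)$ places a response $Y$ and a predictor vector $\XX$ on a scale from independence to perfect dependence \cite{chatterjee,azadkia}. An intermediate value may come from a noisy relation that holds for all observations, or from an exact relation that holds for some of them. The coefficient cannot tell these situations apart.

The Markov product $(Y,Y')$, in which $Y$ and $Y'$ are i.i.d.\ given $\XX$, retains the difference; see \cite{fuchs,fuchslimbach,ansari,drnovsek} for its properties. For continuous $F_Y$, Limbach \cite{limbach} introduced the dependence function
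\[
\phi_{(Y,\XX)}(t):=\PP\bigl(|F_Y(Y)-F_Y(Y')|\le t\bigr),
\qquad\text{for which}\qquad
\xi(Y,\XX)=3\int_0^1\phi_{(Y,\XX)}(t)\dd t-2 ,
\]
and proposed its value at zero,
\[
\theta:=\phi_{(Y,\XX)}(0)=\PP(Y=Y')=\E\sum_y\PP(Y=y\mid\XX)^2,
\]
as a diagnostic for functional components. This is the value that is hardest to obtain from data, since a sample contains no ties. Proposition~3.5 of \cite{limbach} shows that the nearest-neighbor estimator of $\phi_{(Y,\XX)}$, evaluated along some sequence $b_n\downarrow0$, converges to $\theta$. The sequence depends on the unknown distribution, and no rate is given.

We ask how accurately $\theta$ can be estimated by any method. For $\alpha>0$ put $\ell:=\lceil\alpha\rceil-1$. Let $\cH(\alpha,M)$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-H\"older with constant $M$. Let $\cP(\alpha,M)$ be the class of laws of $(Y,\XX)$ such that $F_Y$ is continuous, $\XX$ has a density $g$ on $[0,1]^d$, and
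\begin{equation}\label{model}
\PP(Y\in\mathrm dy\mid\XX=x)=w(x)\,\delta_{f(x)}(\mathrm dy)+b(x,y)\dd y,
\end{equation}
where
\[
f,w,g\in\cH(\alpha,M),\qquad w\ge0,\qquad g\ge1/M,\qquad 0\le b\le M .
\]
So $Y=f(\XX)$ holds with conditional probability $w(\XX)$, and $\theta=\int w^2g$. All four functions are unknown. The weight $w$ may vanish, and $b$ is only assumed to be bounded and measurable. Define
\[
\nu_1:=\frac{\alpha(\alpha+2d)}{d(2\alpha+d)},\qquad
\nu_2:=\frac{\alpha+1}{d+1},\qquad
\nu:=\min\{\tfrac12,\nu_1,\nu_2\},\qquad
\alpha_d:=\max\Bigl\{\frac{\sqrt3-1}{2}\,d,\ \frac{d-1}{2}\Bigr\}.
\]

\begin{theorem}\label{main}
Let $d\ge1$, $\alpha>0$ and $M\ge2$, and let $(Y_1,\XX_1),\dots,(Y_n,\XX_n)$ be i.i.d.
\begin{itemize}
\item[(i)] There are constants $c,C>0$, depending only on $(d,\alpha,M)$, such that for all large $n$
\[
c\,n^{-\nu}\le\inf_{\tilde\theta_n}\ \sup_{\cP(\alpha,M)}\E\bigl|\tilde\theta_n-\phi_{(Y,\XX)}(0)\bigr|\le C\,n^{-\nu},
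\]
where the infimum runs over all estimators. In particular, the rate $n^{-1/2}$ is attainable if and only if $\alpha\ge\alpha_d$.
\item[(ii)] The estimator $\hat\theta_n$ of Section~\ref{sec:est} attains the upper bound. If $\alpha>\alpha_d$, then for every law in $\cP(\alpha,M)$
\[
\sqrt n\,(\hat\theta_n-\theta)\xrightarrow{d}N\Bigl(0,\ \int(4w^3-3w^4)g-\theta^2\Bigr).
\]
\end{itemize}
\end{theorem}

For $d\le3$ there are two regimes, separated by the irrational smoothness $\alpha_d=(\sqrt3-1)d/2$. For $d\ge4$ there are three: $\nu=\nu_1$ up to $\alpha=d/(d-1)$, then $\nu=\nu_2$ up to $\alpha=(d-1)/2$, and $\nu=1/2$ afterwards. The variance in (ii) is the usual one for estimating $\E\,\E[Z\mid\XX]^2$ when the label $Z:=\one\{Y=f(\XX)\}$ is observed; cf.\ \cite{doksum}.

The exponents have the following informal explanation. Typical neighbors among the $\XX_i$ are $n^{-1/d}$ apart, so the graph of $f$ can be confined to a tube of width $s\approx n^{-\alpha/d}$. Counting the observations in the tube leaves a bias of order $s$, caused by those that miss the graph. We estimate this bias with relative accuracy $a$ from the roughly $n\rho^d$ pairs of predictors at the unusually small distance $\rho n^{-1/d}$. Observations at distance of order $s$ from the graph require $\rho^\alpha\le a$ and $ns\rho^d\ge a^{-2}$. Observations at distance of order $as$ require $\rho\le a$ and $nas\rho^d\ge1$. The first pair of conditions gives $as\ge n^{-\nu_1}$, and the second gives $as\ge n^{-\nu_2}$. The lower bounds show that neither restriction can be avoided.

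We know of no earlier convergence rate for $\theta$. The closest model is that of a surface in uniform clutter, for which detection is studied in \cite{adh} and reconstruction of the surface in \cite{genovese,aamari}. The closest methods come from variance estimation under random design. There, unusually close pairs are exploited in \cite{shen}, and Dobriban, Mukherjee, Robins and Wang \cite{dobriban} combine them with a polynomial fit on a coarser scale; see also \cite{aronow}. We use that combination as well. We also use the second-order correction for quadratic functionals from \cite{bickel,laurent,robins}, a telescoping sum in the spirit of multilevel Monte Carlo \cite{giles}, and cellwise comparison of mixtures as in \cite{birge}. The new ingredients are the bias correction of Lemma~\ref{lem:corr}, in which the distance within a pair is tied to the distance from the graph, and the two constructions of Section~\ref{sec:low}.

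Section~\ref{sec:mass} discusses the existing estimator and gives examples. The upper and lower bounds follow in Sections~\ref{sec:est} and~\ref{sec:low}, and the appendix completes the proof of Theorem~\ref{main}. Throughout, $n$ is large, $c$ and $C$ are positive constants depending only on $(d,\alpha,M)$, and $O(\cdot)$ and $o(\cdot)$ are uniform over $\cP(\alpha,M)$. We write $u_n\ll v_n$ for $u_n=o(v_n)$.

\section{The diagonal mass \texorpdfstring{$\phi_{(Y,\XX)}(0)$}{phi(0)}}\label{sec:mass}

\subsection{Properties of the nearest-neighbor estimator}

Let $R_i$ be the rank of $Y_i$, and let $N(i)$ be the index of the nearest neighbor of $\XX_i$. The estimator of \cite{limbach} is
\[
\hat\phi(t):=\frac1n\sum_{i=1}^n\one\{|R_i-R_{N(i)}|\le(n+1)t\}.
\]
Smoothness does not protect it from the curse of dimensionality, whatever the threshold.

\begin{proposition}\label{prop:nn}
Let $d\ge2$. For every $\alpha>0$ and every deterministic sequence $b_n\in[0,1]$,
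\[
\sup_{\cP(\alpha,M)}\E|\hat\phi(b_n)-\theta|\ge c\,n^{-1/d}.
\]
\end{proposition}

\begin{proof}
Let $\XX$ be uniform and let $Y$ be its first coordinate, so that $\theta=1$. For $A,\kappa>0$, a union bound gives
\[
\PP\bigl(|Y_1-Y_{N(1)}|\le\kappa n^{-1/d}\bigr)\le\PP\bigl(|\XX_1-\XX_{N(1)}|>An^{-1/d}\bigr)+2\kappa(2A)^{d-1}.
\]
Choose $A$ large and then $\kappa$ small, so that the right side is at most $1/4$. By Chernoff's bound, with probability tending to one, every subinterval of $[0,1]$ of length $\kappa n^{-1/d}$ contains at least $\kappa n^{1-1/d}/4$ responses. Hence $\E\hat\phi(b_n)\le1/2$ if $b_n\le\kappa n^{-1/d}/8$.

For larger $b_n$, let $Y$ be uniform and independent of $\XX$, so that $\theta=0$. Then $(R_1,R_{N(1)})$ is a uniformly distributed pair of distinct ranks, and $\E\hat\phi(b_n)\ge cb_n$.
\end{proof}

For $d\ge3$ and $\alpha\ge1$ we have $\nu>1/d$, so this estimator misses the optimal rate by a power of $n$.

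\subsection{Examples}

The value $\theta$ does not change under strictly increasing transformations of $Y$. It therefore suffices that \eqref{model} holds on some known scale. The following families are among those considered in \cite{limbach}. In each of them $d=1$ and $X$ is uniform.

\begin{example}[Gaussian and Fr\'echet copulas]
A nondegenerate Gaussian copula with a normal margin for $Y$ satisfies \eqref{model} with $w=0$. The mixture of the comonotonicity and independence copulas with weights $p$ and $1-p$ has $f(x)=x$, $w=p$ and $\theta=p^2$. The variance in Theorem~\ref{main}(ii) is then $4p^3(1-p)$, which is also the asymptotic variance of the squared proportion of observations on the graph.
\end{example}

\begin{example}[Marshall--Olkin copula]
Let $(X,V)$ have distribution function $\min\{v,xv^{1-\beta}\}$ with $0<\beta<1$, and put $Y=V^{1-\beta}$. Then \eqref{model} holds with $f(x)=w(x)=x^{1/\beta-1}$ and $b(x,y)=\one\{f(x)<y\le1\}$. Here the weight is not constant and vanishes at $0$.
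\end{example}

\section{Estimation}\label{sec:est}

For $\alpha>d/2$ we have $\cP(\alpha,M)\subset\cP(d/2,CM)$, and we use the estimator for the larger class. Since $\alpha_d<d/2$, nothing is lost. In this section we therefore assume $\gamma:=\alpha/d\le1/2$. Note that
\begin{equation}\label{nus}
\nu_1=\gamma+(1-\gamma)\frac{\alpha}{2\alpha+d}=\frac{\gamma(2+\gamma)}{1+2\gamma},\qquad \nu_2=\gamma+\frac{1-\gamma}{d+1}.
\end{equation}
Put $\Delta_n:=n^{-\min\{\nu_1,\nu_2\}}$. Since $\nu_1<2\gamma/(1+\gamma)$, we can fix $\eta>0$ with $\nu_1<2(\gamma-\eta)/(1+\gamma)$. A number is called dyadic if it equals $2^{-j}$ for an integer $j\ge0$. Choose dyadic numbers
\[
h\asymp n^{-1/d},\qquad \bar h\asymp n^{-(1+\eta)/(d+\alpha)},\qquad a\asymp\Delta_n/h^\alpha,
\]
and set
\[
\omega:=\frac{\log^2n}{n\bar h^d}\asymp n^{-(\gamma-\eta)/(1+\gamma)}\log^2n,\qquad
\eps:=\Bigl(\frac{\log n}{n}\Bigr)^{\gamma/(1+2\gamma)} .
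\]
Comparing exponents gives
\begin{equation}\label{rel}
h\ll\bar h,\qquad \bar h^\alpha\ll\omega\ll\eps\ll a,\qquad \omega^2+\eps^3\ll\Delta_n,\qquad \bar h^{3\alpha}\le Ch^{2\alpha}.
\end{equation}
By \eqref{nus}, $a$ has the order of the larger of $(nh^\alpha)^{-\alpha/(2\alpha+d)}$ and $(nh^\alpha)^{-1/(d+1)}$. Hence
\begin{equation}\label{rel2}
a^{-d/\alpha}+a^{1-d}\le C\,nh^\alpha a^2 .
\end{equation}

Split the sample into four blocks whose sizes differ by at most one. The first block is used to enclose the graph in a tube. The width of the tube is chosen locally from the data, which avoids a logarithmic loss. For a dyadic cube $Q$ of side $h$, write $w_Q:=h^\alpha+\sup_Qw$.

\begin{lem}\label{lem:tube}
From the first block one can compute a family $\cQ$ of dyadic cubes of side $h$ and, for each $Q\in\cQ$, a polynomial $\hat f_Q$ of degree at most $\ell$ and a width $s_Q\in[h^\alpha,C\bar h^\alpha]$ with the following properties. We put $s_Q:=0$ for $Q\notin\cQ$.
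\begin{itemize}
\item[(i)] With probability at least $1-Cn^{-2}$, we have $|f-\hat f_Q|\le s_Q$ on every $Q\in\cQ$, and $w\le\omega$ on every $Q\notin\cQ$.
\item[(ii)] $\E[w_Qs_Q^2]\le Ch^{2\alpha}$ for every $Q$.
\end{itemize}
\end{lem}

\begin{proof}
All polynomials in this proof have degree at most $\ell$. Fix $C_0\ge1$ such that, on a cube of side $t$, every member of $\cH(\alpha,M)$ is within $C_0t^\alpha$ of its Taylor polynomial at any point of the cube. An even integer $m$ and a constant $C_1\ge1$ are chosen below.

Cut each dyadic cube $Q'$ of side $t\in[h,\bar h]$ into $m^d$ congruent subcubes. A polynomial $p$ \emph{fits} $Q'$ if every subcube contains some $\XX_i$ with $|Y_i-p(\XX_i)|\le C_0t^\alpha$. We put $Q\in\cQ$ if some such $Q'\supset Q$ admits a fit. In that case we take the smallest one, let $\hat f_Q$ be a fitting polynomial selected by a fixed measurable rule, and put $s_Q:=C_1t^\alpha$.

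We first rule out wrong fits. A nonzero polynomial vanishes only on a null set. By compactness there is thus $\kappa>0$ such that $\{|p|\le2\kappa\}\cap[0,1]^d$ has volume at most $1/2$ whenever $\sup_{[0,1]^d}|p|=1$. These polynomials have uniformly bounded gradients. So for large $m$, at most half of the subcubes of $[0,1]^d$ meet $\{|p|\le\kappa\}$.

Let $p_f$ be a Taylor polynomial of $f$ on $Q'$. Suppose that $p$ fits $Q'$ and $\sup_{Q'}|p-p_f|>2C_0t^\alpha/\kappa$. An observation on the graph that is used in the fit satisfies $|p-p_f|(\XX_i)\le2C_0t^\alpha$. By the previous paragraph, the fit must use at least $k:=m^d/2$ observations off the graph.

Fix $k$ predictor values. The vectors of values of polynomials at these points form a space of dimension $D'\le D:=\binom{d+\ell}{d}$. Select $D'$ coordinates for which the minor of a basis matrix has maximal absolute value. By Cramer's rule, every other coordinate is a linear combination of the selected ones with coefficients in $[-1,1]$. Given the selected responses, each remaining response must therefore lie in a prescribed interval of length $2(D+1)C_0t^\alpha$. As $b\le M$, a wrong fit on $Q'$ has probability at most
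\[
C(nt^d)^kt^{\alpha(k-D)}\le C(n\bar h^{d+\alpha})^kh^{-\alpha D}\le Cn^{-\eta k+\gamma D}.
\]
There are at most $Cn$ cubes $Q'$. For $m$ large enough, the first assertion in (i) follows with $C_1:=C_0(1+2/\kappa)$.

Next we bound the probability that there is no fit. Let $w^*:=\sup_Qw$. Apply the equivalence of norms to a Taylor polynomial of $w$. Since $w\ge0$, it shows that the mean of $w$ over each subcube of $Q'\supset Q$ is at least $cw^*-Ct^\alpha$. The polynomial $p_f$ fits as soon as each subcube contains an observation on the graph. Hence there is $C_2\ge1$ such that
\[
\PP(\text{no polynomial fits }Q')\le m^d\exp(-cnw^*t^d)\qquad\text{if }w^*\ge C_2\bar h^\alpha .
\]
Taking $t=\bar h$ and $w^*>\omega$ gives the second assertion in (i). For $w^*\ge C_2\bar h^\alpha$ the same bound gives
\[
\E s_Q^2\le Ch^{2\alpha}\Bigl(1+\sum_{j\ge0}2^{2\alpha j}e^{-cw^*2^{jd}}\Bigr)\le Ch^{2\alpha}(w^*)^{-2\gamma}.
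\]
This proves (ii) in that case, because $w_Q\le2w^*\le2$ and $2\gamma\le1$. If $w^*<C_2\bar h^\alpha$, then $w_Qs_Q^2\le C\bar h^{3\alpha}\le Ch^{2\alpha}$.
\end{proof}

For $x\in Q\in\cQ$ define the width $s(x):=s_Q$, the residual $W:=y-\hat f_Q(x)$, and the tube indicator $T=T(x,y):=\one\{|W|\le s_Q\}$. On the other cubes put $T:=0$. Write
\[
\E[T\mid\XX=x]=w(x)+B(x).
\]
On the event of Lemma~\ref{lem:tube}(i), we have $B(x)=\int T(x,y)b(x,y)\dd y$ on the cubes of $\cQ$ and $B=-w$ elsewhere. Consequently
\begin{equation}\label{Bsmall}
|B(x)|\le\PP(T\ne Z\mid\XX=x)\le C\omega .
\end{equation}

For dyadic $r$, let $\Pi_r$ be the orthogonal projection in $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $3\ell$ on each dyadic cube of side $r$. Its kernel $K_r(x,x')$ is symmetric, is bounded by $Cr^{-d}$, and vanishes unless $x$ and $x'$ lie in the same cube. So if a function $u$ is within $\varrho$ of such a polynomial on a cube, then $|\Pi_ru-u|\le C\varrho$ on that cube.

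\begin{lem}\label{lem:pilot}
From the first two blocks one can compute $\hat g,\hat w\in\cH(\alpha,M)$ with $\hat g\ge1/M$ and $0\le\hat w\le1$ such that $\|\hat g-g\|_\infty+\|\hat w-w\|_\infty\le C\eps$ with probability at least $1-Cn^{-2}$.
\end{lem}

\begin{proof}
Condition on a first block that satisfies Lemma~\ref{lem:tube}(i), and take a dyadic $r\asymp\eps^{1/\alpha}$. Let $\tilde g$ and $\tilde u$ be the averages of $K_r(\cdot,\XX_i)$ and $T_iK_r(\cdot,\XX_i)$ over the second block. By \eqref{Bsmall}, their means are within $C(r^\alpha+\omega)\le C\eps$ of $g$ and $wg$. Apply Bernstein's inequality to their $O(r^{-d})$ polynomial coefficients. With the required probability, the uniform deviation from the means is at most $C(\log n/(nr^d))^{1/2}\le C\eps$.

Now choose $(\hat g,\hat w)$ from a countable dense subset of the admissible pairs so as to minimize $\|\hat g-\tilde g\|_\infty+\|\hat w\hat g-\tilde u\|_\infty$ up to $1/n$. The claim follows from the triangle inequality and $\hat g\ge1/M$.
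\end{proof}

We can now define the estimator. Let $\chi$ be a smooth even function that is non-increasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(z):=\chi(z/2)-\chi(z)$. Then $\psi(z)=0$ unless $1<|z|<4$. Below, sums over $t$ run over the dyadic $t\in[a,1]$, so that
\begin{equation}\label{tele}
\sum_t\psi(z/t)=1-\chi(z/a)\qquad\text{for }|z|\le2 .
\end{equation}
For a small constant $c_0\in(0,1)$, let $\rho_t$ be the largest dyadic number with
\begin{equation}\label{rho}
\rho_t\le c_0\min\bigl\{a^{1/\alpha}t^{1/(2d)},\ (at)^{1/2}\bigr\}.
\end{equation}
For observations $O=(Y,\XX)$ and $O^*=(Y^*,\XX^*)$ define
\begin{align*}
\Gamma_0(O)&:=2\hat w(\XX)T-\hat w(\XX)^2,\\
\Gamma_1(O,O^*)&:=\frac{(T-\hat w(\XX))\,(T^*-\hat w(\XX^*))}{\hat g(\XX)}\,K_{\bar h}(\XX,\XX^*),\\
\Gamma_2(O,O^*)&:=\frac{TT^*}{\hat g(\XX)}\sum_t\psi\Bigl(\frac{W-W^*}{t\,s(\XX)}\Bigr)K_{h\rho_t}(\XX,\XX^*),
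\end{align*}
with $\Gamma_2:=0$ if $TT^*=0$. Let $U$ be the average of $\Gamma_0(O_i)+\Gamma_1(O_i,O_j)-\Gamma_2(O_i,O_j)$ over all ordered pairs $i\ne j$ from the last two blocks. Let $\tilde U$ be the same statistic with the two halves of the sample interchanged. The estimator $\hat\theta_n$ is the mean of $U$ and $\tilde U$, weighted by the sizes of the halves over which they average, and truncated to $[-1,1]$.

In the next two lemmas we condition on the first two blocks and assume that the events of Lemmas~\ref{lem:tube}(i) and~\ref{lem:pilot} occur. The observations $O$ and $O^*$ are independent. By the Hoeffding decomposition, the average of a kernel $\Gamma$ over pairs has variance at most a constant multiple of
\[
V(\Gamma):=n^{-1}\E\bigl(\E[\Gamma\mid O]^2+\E[\Gamma\mid O^*]^2\bigr)+n^{-2}\,\E\Gamma^2 .
\]
We also put
\[
\mathcal B:=2\iint w(x)T(x,y)b(x,y)g(x)\dd y\dd x,\qquad S:=\sum_Qh^dw_Qs_Q^2 .
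\]
The first lemma shows that $\mathcal B$ is the bias caused by treating all observations in the tube as lying on the graph.

\begin{lem}\label{lem:quad}
We have $\E[\Gamma_0+\Gamma_1]=\theta+\mathcal B+O(\omega^2+\eps^3)$ and $V(\Gamma_1)=o(1/n)$.
\end{lem}

\begin{proof}
Let $u:=w+B-\hat w$, so that $|u|\le C\eps$. Then $\E\Gamma_0=\int((w+B)^2-u^2)g$. With $\Pi^\perp:=\mathrm{Id}-\Pi_{\bar h}$,
\[
\E\Gamma_1=\langle ug/\hat g,\ \Pi_{\bar h}(ug)\rangle=\int u^2g^2/\hat g-\langle\Pi^\perp(ug/\hat g),\ \Pi^\perp(ug)\rangle .
\]
The integral equals $\int u^2g+O(\eps^3)$. Both $ug$ and $ug/\hat g$ are within $C\omega$ of functions in $\cH(\alpha,C)$, so the last inner product is $O((\bar h^\alpha+\omega)^2)=O(\omega^2)$. Moreover $\int(w+B)^2g=\theta+\mathcal B+O(\omega^2)$, by \eqref{Bsmall} and because $w\le\omega$ outside the cubes of $\cQ$. This proves the first claim.

Both conditional means of $\Gamma_1$ are $O(\eps)$, and $\E\Gamma_1^2\le C\bar h^{-d}=o(n)$. This proves the second claim.
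\end{proof}

The second lemma shows that $\Gamma_2$ removes this bias. It uses no smoothness of $b$, because in each relevant pair one member lies on the graph, and we integrate over that member first.

\begin{lem}\label{lem:corr}
If $c_0$ is small enough, then $|\E\Gamma_2-\mathcal B|\le C(a\sqrt S+\omega^2)$ and $V(\Gamma_2)\le Ca^2S+o(1/n)$.
\end{lem}

\begin{proof}
Fix $Q\in\cQ$ and $t$, and write $e:=f-\hat f_Q$, $\sigma:=ts_Q$ and $r:=h\rho_t$. Let $q\subset Q$ be a dyadic cube of side $r$, let $x\in q$, and let $p$ be the Taylor polynomial of degree $\ell$ of $e$ at $x$. On $Q$ we have $|p|\le s_Q+C_0h^\alpha\le Cs_Q$, and hence $|\nabla p|\le Cs_Q/h$. Therefore
\begin{equation}\label{taylor}
|e(x^*)-p(x^*)|\le C_0r^\alpha,\qquad |p(x^*)-e(x)|\le Cs_Q\rho_t\qquad(x^*\in q).
\end{equation}
By \eqref{rho}, $r^\alpha\le c_0^\alpha\sigma$ and $s_Q\rho_t\le c_0\sigma$. We choose $c_0$ so that the oscillation of $e$ on $q$ is at most $\sigma$. An observation on the graph has $W=e(\XX)$. Thus $\Gamma_2=0$ whenever both observations lie on the graph.

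\emph{The mean.} If neither observation lies on the graph, the two responses are confined to intervals of lengths $2s_Q$ and $8\sigma$. Such pairs contribute at most $C\sum_Qh^d\sum_ts_Q\sigma\le C\omega^2$ in absolute value.

Suppose that one observation is $(y,x)$ and lies in the tube but off the graph, while the other lies on the graph. Integrating over the latter gives
\begin{equation}\label{inner}
\int\psi\Bigl(\frac{y-\hat f_Q(x)-e(x^*)}{\sigma}\Bigr)v(x^*)K_r(x,x^*)\dd x^* .
\end{equation}
Here $v(x^*)$ is $w(x^*)g(x^*)/\hat g(x)$ or $w(x^*)g(x^*)/\hat g(x^*)$, depending on the order of the pair. In both cases $v\in\cH(\alpha,C)$, $|v|\le Cw_Q$ on $Q$, and $v(x)=w(x)g(x)/\hat g(x)$.

In the first factor of \eqref{inner}, replace $e$ by $p$ and expand $\psi$ to second order around $(y-f(x))/\sigma$. By \eqref{taylor}, this factor is within $C(r^\alpha/\sigma+(\rho_t/t)^3)\le C$ of a polynomial of degree at most $2\ell$ on $q$. The function $v$ is within $Cr^\alpha$ of a polynomial of degree at most $\ell$. So \eqref{inner} equals
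\[
\psi\Bigl(\frac{y-f(x)}{\sigma}\Bigr)\frac{w(x)g(x)}{\hat g(x)}
+O\Bigl(w_Q\Bigl[\frac{r^\alpha}{\sigma}+\frac{\rho_t^3}{t^3}\Bigr]+r^\alpha\Bigr)\one\{|y-f(x)|\le5\sigma\}.
\]
The indicator appears because both \eqref{inner} and the main term vanish if $|y-f(x)|>5\sigma$.

Now integrate against $T(x,y)b(x,y)g(x)\dd y\dd x$ over $x\in Q$, and sum over $t$. By \eqref{rho} and $h^\alpha\le s_Q$,
\[
r^\alpha\le as_Qt^{\gamma/2},\qquad \sigma(\rho_t/t)^3\le as_Q(a/t)^{1/2},\qquad \sigma r^\alpha\le ts_Q^2 .
\]
All three bounds are geometric in $t$, so the error terms add up to at most $Ch^d(aw_Qs_Q+\omega^2)$. In the main term we use \eqref{tele}, which applies because $|y-f(x)|\le2s_Q$ in the tube. Dropping $\chi((y-f(x))/(as_Q))$ costs at most $Ch^daw_Qs_Q$. Replacing $g/\hat g$ by $1$ costs at most $Ch^d\eps w_Qs_Q$, and $\eps\le a$. Adding over the two orders and over $Q$ yields
\[
|\E\Gamma_2-\mathcal B|\le Ca\sum_Qh^dw_Qs_Q+C\omega^2\le C(a\sqrt S+\omega^2).
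\]

\emph{The variance.} At most two terms of the sum defining $\Gamma_2$ are nonzero at once. Given two predictors in $q$, the event $TT^*\psi((W-W^*)/\sigma)\ne0$ has probability at most $C(w_Q+s_Q)\sigma$. Since $h^{-d}\le Cn$, it follows that
\[
n^{-2}\,\E\Gamma_2^2\le\frac Cn\sum_Qh^d(w_Q+s_Q)s_Q\sum_tt\rho_t^{-d}.
\]
If $d\le2$, then $\alpha\le1$ and the first entry in \eqref{rho} is the smaller one, so $\sum_tt\rho_t^{-d}\le Ca^{-d/\alpha}$. If $d\ge3$, then
\[
\sum_tt\rho_t^{-d}\le C\sum_t\bigl(a^{-d/\alpha}t^{1/2}+a^{-d/2}t^{1-d/2}\bigr)\le C(a^{-d/\alpha}+a^{1-d}).
\]
For $Q\in\cQ$ we have $h^\alpha\le\min\{w_Q,s_Q\}$. Together with \eqref{rel2}, this gives $n^{-2}\E\Gamma_2^2\le Ca^2S$.

Finally, consider the conditional mean of $\Gamma_2$ given either observation. It vanishes if that observation is outside the tube. It is $O(\sum_t\sigma)=O(\omega)$ if the observation is on the graph. In the remaining case, which has probability $O(\omega)$, it is $O(\log n)$. Its second moment is therefore $o(1)$.
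\end{proof}

These lemmas allow us to compare $\hat\theta_n$ with the average
\[
\theta_n^\circ:=\frac1n\sum_{i=1}^n\bigl(2w(\XX_i)Z_i-w(\XX_i)^2\bigr),
\]
which uses the unknown labels and weights. Its summands lie in $[-1,1]$ and have mean $\theta$.

\begin{theorem}\label{thm:upper}
If $\alpha\le d/2$, then
\[
\sup_{\cP(\alpha,M)}\E(\hat\theta_n-\theta_n^\circ)^2\le C\Delta_n^2+o(1/n).
\]
\end{theorem}

\begin{proof}
Let $U^\circ$ be the average of $2w(\XX_i)Z_i-w(\XX_i)^2$ over the last two blocks. Condition as in the preceding two lemmas. By \eqref{Bsmall} and Lemma~\ref{lem:pilot}, $\Gamma_0-(2w(\XX)Z-w(\XX)^2)$ has second moment $O(\omega+\eps^2)=o(1)$. By Lemmas~\ref{lem:quad} and~\ref{lem:corr} and by \eqref{rel}, the conditional second moment of $U-U^\circ$ is at most
\[
Ca^2S+C\Delta_n^2+o(1/n).
\]
Lemma~\ref{lem:tube}(ii) gives $a^2\,\E S\le Ca^2h^{2\alpha}\le C\Delta_n^2$. The same argument applies to $\tilde U$. Truncation to $[-1,1]$ does not increase the distance to $\theta_n^\circ$. On the exceptional events, which have probability $O(n^{-2})$, that distance is at most $2$.
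\end{proof}

The rate extends to several functional components that stay apart.

\begin{cor}\label{cor:multi}
Fix $m\in\mathbb N$ and $\alpha>0$. In \eqref{model}, replace $w\delta_f$ by $\sum_{j\le m}w_j\delta_{f_j}$, where $f_j,w_j\in\cH(\alpha,M)$, $w_j\ge0$, and $|f_i-f_j|\ge1/M$ for $i\ne j$. Then $\theta=\int\sum_jw_j^2g$ can be estimated with mean absolute error $O(n^{-\nu})$, uniformly over this class.
\end{cor}

\begin{proof}
Choose finitely many smooth functions $\varphi_k$ and $\tilde\varphi_k$ with values in $[0,1]$ such that $\sum_k\varphi_k^2=1$ on $[-M,M]$, $\tilde\varphi_k=1$ on the support of $\varphi_k$, and $\tilde\varphi_k$ is supported in an interval shorter than $1/M$. For each $k$, keep $Y_i$ with probability $\varphi_k(Y_i)$, and otherwise replace it by an independent uniform variable. The new sample has a law in $\cP(\alpha,M')$ for some fixed $M'$, with
\[
f^{(k)}=\sum_j\tilde\varphi_k(f_j)f_j,\qquad w^{(k)}=\sum_j\varphi_k(f_j)w_j,
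\]
since at each $x$ at most one $j$ has $\tilde\varphi_k(f_j(x))\ne0$. For the same reason $\sum_k(w^{(k)})^2=\sum_jw_j^2$. Add the estimators computed from the new samples and apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bounds}\label{sec:low}

In this section $\alpha<d/2$ and $\XX$ is uniform. We use the method of two fuzzy hypotheses \cite[Section~2.7.4]{tsybakov} in the following form. Consider two priors on $\cP(\alpha,M)$. Suppose that $\theta\le1/4$ under the first, and that $\theta\ge1/4+c\Delta$ with probability at least $3/4$ under the second. If the two mixture laws of the sample have total variation distance at most $1/2$, then the minimax risk is at least a constant multiple of $\Delta$.

Both constructions use a random function whose value at one design point stays uncertain when its values at the other design points are known. For a small constant $\lambda\in(0,1)$ we now put $h:=1/\lceil(n/\lambda)^{1/d}\rceil$, so that $nh^d\le\lambda$. Tile $[0,1]^d$ by cubes $Q$ of side $h$ with centers $x_Q$. On $Q$ we use the local coordinate $z=(x-x_Q)/h\in[-\frac12,\frac12]^d$. The \emph{core} of $Q$ is the set where $z\in I:=[-\frac14,\frac14]^d$. The next lemma is proved in the appendix.

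\begin{lem}\label{lem:interp}
One can choose $\lambda$ and countably many smooth functions $e_k$, supported in $[-\frac38,\frac38]^d$ and bounded by $1$, with the following properties.
\begin{itemize}
\item[(i)] The sums $\sum_k\zeta_ke_k$ with $|\zeta_k|\le1$ have uniformly bounded $\alpha$-H\"older norms.
\item[(ii)] Fix $Q$ and $z_0\in I$. Take at most $n$ independent uniform points in $[0,1]^d$, and let $z_1,\dots,z_m$ be the local coordinates of those in $Q$. Almost surely there is a finitely supported vector $v$ such that $e_v:=\sum_kv_ke_k$ satisfies
\[
e_v(z_0)=1,\qquad e_v(z_1)=\dots=e_v(z_m)=0 .
\]
It can be chosen so that $\Lambda:=\|v\|_1$ satisfies $\E\Lambda^2\le C$ and, if $d\ge3$, $\PP(\Lambda>t)\le Ct^{-d}$ for all $t>0$.
\end{itemize}
\end{lem}

Let $\pi_0$ be a smooth density supported in $[-1,1]$ with finite Fisher information, and let the $\zeta_{Q,k}$ be i.i.d.\ with density $\pi_0$. With $s:=c_1h^\alpha$, define
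\[
f_\zeta(x):=\frac{1+x_1}{3}+s\sum_k\zeta_{Q,k}\,e_k(z)\qquad(x\in Q).
\]
We fix $c_1$ so small that all functions $f$ and $w$ below belong to $\cH(\alpha,2)$. For large $n$, each $f$ takes values in $[\frac14,\frac34]$. We also fix a smooth nonzero function $\beta$ with values in $[0,1]$ and support in the interior of $I$. Both constructions perturb the conditional law
\[
\mu_x^0:=\tfrac12\delta_{f(x)}+\tfrac12\one_{[0,1]}(y)\dd y .
\]

In both constructions $F_Y$ is continuous for almost every draw from the priors. Indeed, if $x_1\ne x_1'$, then $f(x)-f(x')$ is a nonzero constant plus independent terms that are either zero or atomless. So it is almost surely nonzero, and Fubini's theorem shows that $f(\XX)$ has no atoms for almost every $f$.

The first construction moves mass onto the graph from a very thin layer around it.

\begin{proposition}\label{prop:low2}
If $d\ge3$ and $\alpha<d/2$, the minimax risk is at least $cn^{-\nu_2}$.
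\end{proposition}

\begin{proof}
Put $f:=f_\zeta$ and $\Delta:=c_2n^{-\nu_2}$, where $c_2$ is chosen last. Then $\Delta\ll h^\alpha$. Let $L$ be a bounded function supported in $[-1,1]$ with $\int L=1$ and with vanishing moments of orders $1,\dots,d$. Define the signed measure
\[
D(\mathrm dt):=c_3\bigl(\Delta\,\delta_0(\mathrm dt)-L(t/\Delta)\dd t\bigr),\qquad c_3:=1/(2\|L\|_\infty).
\]
It is supported in $[-\Delta,\Delta]$, has total variation at most $C\Delta$, and annihilates polynomials of degree at most $d$.

The first prior uses $\mu_x^0$, for which $\theta=1/4$. The second uses $\mu_x^1:=\mu_x^0+\beta(z)D(\cdot-f(x))$. This is a probability measure of the form \eqref{model}, with $0\le b\le1$ and $w=\frac12+c_3\Delta\beta(z)$. Hence $\theta\ge1/4+c\Delta$.

Condition on the design points $x_1,\dots,x_n$, and replace $\mu^0_{x_i}$ by $\mu^1_{x_i}$ for one $i$ at a time. Step $i$ has no effect unless $x_i$ lies in the core of a cube $Q$. In that case it changes the mixture law by $\beta(z_i)$ times
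\begin{equation}\label{hybrid}
\int\E_\zeta\bigl[\delta_{f(x_i)+t}\otimes\mu_{\rm rest}\bigr]\,D(\mathrm dt).
\end{equation}
Here $\mu_{\rm rest}$ is a probability measure that depends on $\zeta$ only through the values $f(x_j)$, $j\ne i$.

Take $v$ and $\Lambda$ from Lemma~\ref{lem:interp}, applied to $x_i$ and the other design points. Let $\pi$ be the joint density of the $\zeta_{Q,k}$ with $v_k\ne0$. Shifting these coefficients by $tv/s$ adds $t$ to $f(x_i)$ and leaves $\mu_{\rm rest}$ unchanged. So the total variation norm of \eqref{hybrid} is at most
\[
\Bigl\|\int\pi(\cdot-tv/s)\,D(\mathrm dt)\Bigr\|_{L^1}\le C\Delta\min\bigl\{1,(\Delta\Lambda/s)^{d+1}\bigr\}.
\]
The second entry of the minimum follows from Taylor's formula in $t$ and from $\|\partial_v^{d+1}\pi\|_{L^1}\le C\|v\|_1^{d+1}$. The latter holds because each partial derivative of order $d+1$ acts on at most $d+1$ factors of the product $\pi$.

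By the tail bound for $\Lambda$, the minimum has expectation at most $C(\Delta/s)^d$. Summing over $i$ bounds the distance between the two mixtures by $Cn\Delta^{d+1}s^{-d}\le Cc_2^{d+1}$. This is at most $1/2$ for small $c_2$.
\end{proof}

The second construction uses the roughness of $b$. We let $b$ jump across the graph and correlate the size of the jump with a fine random displacement of the graph. After averaging, the displaced jump compensates exactly for a change in the weight of the atom. The change is then visible only to two observations that share the same displacement.

\begin{proposition}\label{prop:low1}
If $\alpha<d/2$, the minimax risk is at least $cn^{-\nu_1}$.
\end{proposition}

\begin{proof}
Tile each core by \emph{fine cubes} $q$ of side $r=\rho h$ with centers $x_q$. The number $\rho\to0$, with $1/(2\rho)\in\mathbb N$, is chosen at the end. Let the $\tau_q$ be i.i.d.\ uniform on $[0,1]$ and independent of $\zeta$. Put
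\[
\Delta:=s\rho^\alpha,\qquad\beta_q(x):=\beta\Bigl(\frac{x-x_q}{r}\Bigr),\qquad f:=f_\zeta+\Delta\sum_q\tau_q\beta_q .
\]
Let $A(\tau):=\tau(1-\tau)/8$. Consider the following signed measure $G_x$ and its distributional derivative $G_x'$ in $y$:
\[
G_x:=\operatorname{sign}(y-f(x))\Bigl(1-\frac{|y-f(x)|}{s}\Bigr)_+\dd y,\qquad
G_x'=2\delta_{f(x)}-\frac1s\one\{|y-f(x)|<s\}\dd y .
\]
Both have total mass zero. The densities of $G_x$ and $sG_x'$ with respect to $\mu_x^0$ satisfy
\begin{equation}\label{Gnorm}
\int\Bigl(\frac{\mathrm dG_x}{\mathrm d\mu_x^0}\Bigr)^2\dd\mu_x^0+\int\Bigl(\frac{s\,\mathrm dG_x'}{\mathrm d\mu_x^0}\Bigr)^2\dd\mu_x^0\le Cs .
\end{equation}
For $x\in q$ define
\begin{equation}\label{Dx}
D_x:=\partial_{\tau_q}\bigl[A(\tau_q)G_x\bigr]=A'(\tau_q)G_x-\Delta\beta_q(x)A(\tau_q)G_x',
\end{equation}
and put $D_x:=0$ outside the cores. The two priors use $\mu_x^\pm:=\mu_x^0\pm D_x$. Since $|A'|\le1/8$, $0\le A\le1/32$ and $\Delta\le s$, we have $\frac12\mu_x^0\le\mu_x^\pm\le\frac32\mu_x^0$. So these are probability measures of the form \eqref{model}, with
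\[
w^\pm=\tfrac12\mp2\Delta\sum_qA(\tau_q)\beta_q .
\]
Under the sign $+$ we have $\theta\le1/4$. Under the sign $-$, the law of large numbers gives $\theta\ge1/4+c\Delta$ with probability tending to one.

Condition on the design. Under either mixture, the responses in different cubes $Q$ are independent. Let $P_Q^\pm$ be their laws on $Q$. The squared Hellinger distance $\mathsf H^2$ between the two mixture laws of the whole sample is then at most $\sum_Q\E\,\mathsf H^2(P_Q^+,P_Q^-)$, where the expectation is over the design.

If a design point $x$ is alone in its fine cube $q$, then $\tau_q$ affects no other observation. Moreover $\int_0^1D_x\dd\tau_q=0$ by \eqref{Dx}, since $A(0)=A(1)=0$. For every such point we may therefore replace $\mu_x^\pm$ by $\mu_x^0$ without changing $P_Q^\pm$. Let $N_Q$ be the number of unordered pairs of design points in $Q$ that share a fine cube. If $N_Q=0$, then $P_Q^+=P_Q^-$.

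\emph{The case $N_Q\ge2$.} At most $2N_Q$ of the conditional laws differ, and $\mathsf H^2(\mu_x^+,\mu_x^-)\le Cs$ by \eqref{Gnorm}. Convexity and subadditivity of $\mathsf H^2$ give
\[
\mathsf H^2(P_Q^+,P_Q^-)\le CsN_Q(N_Q-1).
\]
Counting overlapping and disjoint pairs separately, we find
\[
\E N_Q(N_Q-1)\le n^3h^dr^{2d}+(n^2h^dr^d)^2\le2\rho^{2d}.
\]
The total contribution of this case is thus at most $Cns\rho^{2d}$.

\emph{The case $N_Q=1$.} Let $x,x^*\in q$ be the pair, and write $\tau:=\tau_q$. Let $\mu_{\rm rest}$ be the product of the laws $\mu^0$ at the other design points in $Q$. It does not depend on $\tau$. Write $\bar\E$ for the expectation over the prior, and put $P_Q^0:=\bar\E[\mu_x^0\otimes\mu_{x^*}^0\otimes\mu_{\rm rest}]$. Then $P_Q^\pm\ge P_Q^0/4$, so
\begin{equation}\label{chi}
\mathsf H^2(P_Q^+,P_Q^-)\le\int\Bigl(\frac{\mathrm d(P_Q^+-P_Q^-)}{\mathrm dP_Q^0}\Bigr)^2\dd P_Q^0 ,
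\end{equation}
where
\[
P_Q^+-P_Q^-=2\,\bar\E\bigl[(D_x\otimes\mu_{x^*}^0+\mu_x^0\otimes D_{x^*})\otimes\mu_{\rm rest}\bigr].
\]
We treat the first summand; the second is symmetric. Take $v$ and $\Lambda$ from Lemma~\ref{lem:interp}, applied to $x^*$ and the design points other than $x$ and $x^*$. Let $\partial_v$ denote differentiation of $(\zeta_{Q,k})_k$ in direction $v$, and let $z$ be the local coordinate of $x$. Then
\[
\partial_\tau\mu_{x^*}^0=\frac{\Delta\beta_q(x^*)}{s}\,\partial_v\mu_{x^*}^0,\qquad
\partial_v\mu_{\rm rest}=0,\qquad
\partial_vG_x=-s\,e_v(z)\,G_x' .
\]
These identities are understood after testing against a smooth compactly supported function of the responses, which makes all expressions smooth in the parameters. Integrating by parts, first in $\tau$ and then in direction $v$, we obtain
\begin{align*}
\bar\E\bigl[D_x\otimes\mu_{x^*}^0\otimes\mu_{\rm rest}\bigr]
&=-\bar\E\bigl[A(\tau)\,G_x\otimes\partial_\tau\mu_{x^*}^0\otimes\mu_{\rm rest}\bigr]\\
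&=\frac{\Delta\beta_q(x^*)}{s}\,\bar\E\bigl[A(\tau)\bigl(J_vG_x-e_v(z)\,sG_x'\bigr)\otimes\mu_{x^*}^0\otimes\mu_{\rm rest}\bigr],
\end{align*}
where $J_v:=\sum_kv_k(\pi_0'/\pi_0)(\zeta_{Q,k})$. There are no boundary terms, because $A(0)=A(1)=0$ and $\pi_0$ is smooth with compact support.

The measure inside the last expectation has a density with respect to $\mu_x^0\otimes\mu_{x^*}^0\otimes\mu_{\rm rest}$. The density of its expectation with respect to $P_Q^0$ is the conditional mean of that density given the responses. We have $\bar\E J_v^2\le C\Lambda^2$ and $|e_v(z)|\le\Lambda$. By Jensen's inequality and \eqref{Gnorm}, this summand contributes at most
\[
C(\Delta/s)^2\,s\,\Lambda^2=Cs\rho^{2\alpha}\Lambda^2
\]
to \eqref{chi}. The expected number of pairs in $[0,1]^d$ that share a fine cube is at most $n^2r^d\le n\rho^d$. Given the positions of such a pair, the other $n-2$ points are independent and uniform, so $\E\Lambda^2\le C$. The total contribution of this case is thus at most $Cns\rho^{d+2\alpha}$.

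Since $2\alpha<d$, the two cases together give $\mathsf H^2\le Cns\rho^{d+2\alpha}$. Choose an admissible $\rho\asymp(ns)^{-1/(d+2\alpha)}$ for which this bound is at most $1/4$. The total variation distance is then at most $\mathsf H\le1/2$. By \eqref{nus},
\[
\Delta=s\rho^\alpha\asymp s\,(ns)^{-\alpha/(2\alpha+d)}\asymp n^{-\nu_1}.\qedhere
\]
\end{proof}

\section*{Conclusion}

Theorem~\ref{main} determines how accurately the diagonal mass $\phi_{(Y,\XX)}(0)$ can be estimated over H\"older classes, with no logarithmic gap, including at the boundaries between regimes. Above the smoothness $\alpha_d$, not knowing which observations satisfy the functional relation has no first-order cost. Below $\alpha_d$ it costs a power of $n$, even when the design is known to be uniform. Since $\nu\to0$ as $\alpha\downarrow0$, no polynomial rate holds without a smoothness assumption.

The estimator requires $\alpha$ and $M$, uses the observed values rather than only their ranks, and has constants chosen for the proof rather than for small samples. Adaptation to unknown smoothness and the optimal rate among rank statistics remain open. So does the case of functional components that cross, which Corollary~\ref{cor:multi} does not cover.

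\appendix
\section{Proofs and additional results}

\subsection*{Proof of Lemma~\ref{lem:interp}}

\begin{proof}
Put $u_j:=z_j-z_0$, and order the points so that $|u_1|\le\dots\le|u_m|$.

Assume first that $d\le2$, so that $\alpha<1$. Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $[-1,1]^d$. Take the functions
\[
2^{-j\alpha}\varphi(2^jz-k),\qquad j\ge4,\quad k\in\mathbb Z^d,\quad 2^{-j}k\in I .
\]
For coefficients bounded by $1$, the sum over level $j$ is bounded by $C2^{-j\alpha}$ and has Lipschitz constant at most $C2^{j(1-\alpha)}$. Since $\alpha<1$, this gives (i). For (ii), take the smallest $j\ge4$ with $2\sqrt d\,2^{-j}<|u_1|$, or $j=4$ if $m=0$. One function of level $j$ equals $2^{-j\alpha}$ at $z_0$ and vanishes at the other points. Hence $\Lambda=2^{j\alpha}$ is admissible. As $\PP(m\ge1,\ |u_1|\le t)\le Ct^d$, we get $\PP(\Lambda>t)\le Ct^{-d/\alpha}$. Because $d/\alpha>2$, it follows that $\E\Lambda^2\le C$.

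Now let $d\ge3$. Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ on $I$ and supported in $[-\frac38,\frac38]^d$. Take $e_k(z):=\varphi(z)z^k$ for multi-indices $k\in\mathbb N_0^d$. The $C^{\ell+1}$ norms of these functions are summable, which gives (i).

For (ii), it suffices to let $v$ be the coefficient vector of a polynomial that equals $1$ at $z_0$ and vanishes at $z_1,\dots,z_m$. For $m=0$ we take the constant $1$. For $0<|u|\le\sqrt d$, the affine function
\[
L_u(z):=1-\frac{(z-z_0)\cdot u}{|u|^2}
\]
has coefficients of $\ell^1$ norm at most $C/|u|$, and this norm is submultiplicative. One admissible polynomial is $\prod_jL_{u_j}$.

For $m\ge2$ there is a second choice. Let $\vartheta$ be the angle between $u_1$ and $u_2$, and let $u_*$ be the point closest to the origin on the line through $u_1$ and $u_2$. Then $L_{u_*}$ vanishes at both $z_1$ and $z_2$, so it can replace $L_{u_1}L_{u_2}$. Moreover
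\[
|u_*|=\frac{|u_1||u_2|\sin\vartheta}{|u_1-u_2|}\ge\frac12|u_1|\sin\vartheta .
\]
Take the better of the two choices, and use $\max\{\sin\vartheta,|u_2|\}^d\ge|u_2|^{d-1}\sin\vartheta$. This gives
\[
\Lambda^d\le\frac{C^m}{|u_1|^d\,\sin\vartheta\,|u_2|^{d-1}\prod_{j\ge3}|u_j|^d}.
\]
Since $d\ge3$, the function $1/\sin\vartheta$ is integrable over the unit sphere. For fixed $u_2,\dots,u_m$, polar coordinates show that the set of $u_1$ with $|u_1|\le|u_2|$ and $\Lambda>t$ has volume at most
\[
C^mt^{-d}\,|u_2|^{1-d}\prod_{j\ge3}|u_j|^{-d}.
\]
Integrate successively over $u_2,\dots,u_m$, using $\int_{|u|\le R}|u|^{1-d}\dd u=CR$ at each step. The ordered configurations with $\Lambda>t$ therefore have volume at most $C^mt^{-d}$. This also holds for $m=1$. The constant $C$ here does not depend on $\lambda$. A union bound over ordered $m$-tuples of sample points gives
\[
\PP(\Lambda>t)\le\sum_{m\ge1}(nh^d)^mC^mt^{-d}\le t^{-d}\qquad(t\ge1),
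\]
provided that $C\lambda\le1/2$. As $d\ge3$, this also yields $\E\Lambda^2\le C$.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

\begin{proof}
By \eqref{nus}, $\nu_1\ge1/2$ is equivalent to $2\gamma^2+2\gamma-1\ge0$, that is, to $\alpha\ge(\sqrt3-1)d/2$. Likewise, $\nu_2\ge1/2$ is equivalent to $\alpha\ge(d-1)/2$. Hence $\nu=1/2$ if and only if $\alpha\ge\alpha_d$, and $\min\{\nu_1,\nu_2\}>1/2$ if $\alpha>\alpha_d$.

The summands of $\theta_n^\circ$ are bounded and i.i.d., with mean $\theta$ and second moment $\int(4w^3-3w^4)g$. Theorem~\ref{thm:upper}, applied with $\min\{\alpha,d/2\}$ in place of $\alpha$, therefore gives the upper bound in (i). If $\alpha>\alpha_d$, it also gives $\sqrt n(\hat\theta_n-\theta_n^\circ)\to0$ in $L^2$. Then (ii) follows from the central limit theorem.

For the lower bound, first take $g=1$, $f(x)=x_1$, a constant weight $w$ and $b=(1-w)\one_{[0,1]}(y)$. This submodel is equivalent to observing $n$ Bernoulli variables with mean $w$, and $\theta=w^2$. Comparing $w=1/2$ with $w=1/2+cn^{-1/2}$ shows that the minimax risk is at least $cn^{-1/2}$. This settles the case $\alpha\ge\alpha_d$.

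If $\alpha<\alpha_d$, then $\alpha<d/2$, and Proposition~\ref{prop:low1} gives the bound $cn^{-\nu_1}$. For $d\ge3$, Proposition~\ref{prop:low2} gives the bound $cn^{-\nu_2}$ as well. For $d\le2$ we have $\alpha<1$, so $\alpha/(2\alpha+d)<1/(d+1)$ and $\nu_1<\nu_2$ by \eqref{nus}. In every case the minimax risk is at least $cn^{-\nu}$.
\end{proof}

\end{document}
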